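# A Short Analysis of Greedy Fair Allocation in Online Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online market keeps its providers only if each receives a reasonable share of the demand. Gollapudi and Panigrahi proposed a greedy rule for this purpose, and stated that it is $(1-\epsilon)$-competitive for the max-min objective on i.i.d. requests with small bids. We analyze this rule with two one-line estimates and one use of independence. The proof needs no linear program, comparison algorithm, concentration bound or regret theorem.

For their algorithm, parameter and hypothesis, we obtain the ratio $1-\epsilon$ in expectation, up to an additive constant that depends only on the number $n$ of providers. The printed theorem omits this constant, and we show that it is false without it. With a different parameter, no additive term is needed once the expected optimum is $\Omega(\epsilon^{-2}\log n)$ times the largest normalized bid. For large optima, the argument extends to random arrival order. It also covers their hybrid objective, with a different algorithm and a corrected hypothesis.

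## 1. INTRODUCTION

An advertising exchange, a shopping portal and a data market all route a stream of requests to competing providers. Always choosing the highest bidder may leave some providers with almost nothing. Gollapudi and Panigrahi [5] therefore give each provider a revenue *target*, and seek to maximize the smallest fraction of a target that is attained. Their algorithm discounts a provider's revenue exponentially as it accumulates, and assigns each request greedily. Their main theorem [5, Theorem 1] says that this is nearly optimal when requests are drawn independently from an unknown distribution.

The usual way to prove such a result is to construct an ideal policy for the distribution and show that the algorithm keeps pace with it. We skip this construction. We freeze the algorithm in an arbitrary state and offer it each request of the input separately. The rewards it could collect add up to nearly the optimum, suitably scaled, because a weighted average is at least a minimum. Since the requests are identically distributed, each supplies an equal share of this total in expectation. The algorithm therefore makes the required progress from every state.

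### 1.1 Contributions

1. We give a short, self-contained proof of the Max-Min guarantee for i.i.d. requests and small bids (Theorem 1). It applies to the algorithm of [5] at every decay rate. It also accounts for budgets and gives a high-probability bound.

2. We correct the statement. Under the hypothesis of [5], the ratio $1-\epsilon$ holds with an additive constant, and holds outright for sufficiently large optima (Corollary 3). Without either qualification, no online algorithm achieves it (Proposition 4).

3. We reuse the argument twice. For large optima, the same algorithm is nearly optimal in random order (Theorem 5). The Max-Sum and Hybrid objectives of [5] turn out to be max-min objectives in a larger dimension, so Theorem 1 covers them too (Theorem 6). That result uses our greedy rule rather than the training algorithm of [5]. Its hypothesis has a stronger dependence on $\epsilon$, which is unavoidable (Proposition 7).

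The whole proof of the main theorem is in Section 2.1.

### 1.2 Related Work

Greedy minimization of an exponential potential goes back at least to Young [13]. Devanur, Jain, Sivan and Wilkens [4] developed it for i.i.d. allocation, in a framework that includes max-min objectives and packing constraints. They compare the algorithm with a hypothetical one that follows a linear program for the expected instance. The analysis in [5], whose formulation is related to [12], has the same structure. It sets up a linear program over the support of the distribution, randomizes according to its solution, estimates the resulting drop in potential, and solves a recurrence. Lemma 2 below replaces the first three steps by one deterministic inequality.

The closest argument in spirit is that of Agrawal and Devanur [1]; see also Gupta and Molinaro [6]. Agrawal and Devanur treat general concave objectives, including under-delivery penalties, by combining Fenchel duality with a regret theorem for online learning. We borrow their description of a request as a set of vectors. Lemma 2 is a form of weak duality, and estimate (3) is the familiar multiplicative-weights calculation [2]. We claim neither idea as new. The saving comes from measuring progress by the very quantity that the greedy rule maximizes. The potential then telescopes exactly, and there is no separate learner to analyze.

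Kawase and Sumita [9] also obtain a near-optimal max-min guarantee for i.i.d. items by exponential discounting. Hajiaghayi, Khani, Panigrahi and Springer [7], building on Molinaro [11], obtain the ratio $1-\epsilon$ in random order when values are at most 1 and the optimum is $\Omega(\epsilon^{-2}\log n)$. The order of our threshold is therefore known. Their proof uses stability estimates for the gradient of a soft minimum, a restart halfway through the input, and randomized rounding. We need none of these.

### 1.3 Problem Formulation

There are $n\ge2$ providers. Provider $i$ has a target $T_i>0$ and a budget $B_i\ge T_i$. Requests $j=1,\dots,m$ arrive online with bids $b_{ij}\ge0$, and each must be assigned to one provider on arrival. Unless stated otherwise, the bid vectors are i.i.d. from an unknown distribution.

Let $R_i$ be the sum of provider $i$'s bids on the requests she receives. Her *coverage* is $c_i=R_i/T_i$, and her *budgeted revenue* is $P_i=\min(R_i,B_i)$. There are three objectives.

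- **Max-Min:** maximize $\min_i c_i$. This is the form analyzed in [5, Section 2]. We also treat the budgeted form $\min_i P_i/T_i$.
- **Max-Sum:** maximize $\sum_i P_i$.
- **Hybrid:** maximize $H=\sum_i\bigl(P_i-\alpha\max(T_i-P_i,0)\bigr)$, for a given penalty coefficient $\alpha\ge0$.

The *competitive ratio* compares the algorithm's expected value with the expected value of the best allocation in hindsight. Any additive loss is written explicitly. Throughout, $0<\epsilon<1$.

## 2. THE MAX-MIN PROBLEM

Let $\gamma>0$ be an upper bound on the normalized bids $b_{ij}/T_i$. Assigning request $j$ to provider $i$ adds $(b_{ij}/T_i)e_i$ to the coverage vector, where $e_i$ is the $i$th unit vector.

We use only the following features of this setting. Request $j$ offers a finite nonempty *menu* $V_j\subseteq[0,\gamma]^N$. The algorithm adds one vector from the menu to its *state* $c$, which starts at $0$. Its value $\mathrm{ALG}$ is the smallest coordinate of the final state. We write $\mathrm{OPT}$ for the best value in hindsight, and $c_{\mathrm{OPT}}=\mathbb E[\mathrm{OPT}]$. In the Max-Min problem, $N=n$.

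Fix a decay rate $\lambda>0$ and define the potential
$$\Phi(c)=\sum_{i=1}^N e^{-\lambda c_i}.$$
The algorithm chooses $v\in V_j$ to minimize $\Phi(c+v)$, breaking ties by any fixed rule. This is exactly the algorithm of [5], whose reward $\int_{c_i}^{c_i+b_{ij}/T_i}\lambda e^{-\lambda x}\,dx$ is the decrease in $\Phi$.

The *fraction* of the potential that the algorithm removes, in state $c$ with menu $V$, is
$$r(c,V)=\max_{v\in V}\sum_i p_i\bigl(1-e^{-\lambda v_i}\bigr),\qquad p_i=\frac{e^{-\lambda c_i}}{\Phi(c)}. \tag{1}$$
The weights $p_i$ are positive and sum to 1.

### 2.1 Analysis of the Max-Min Algorithm

**Assumption.** The bids are small relative to the decay rate: $\lambda\gamma\le2\epsilon$.

Put $\kappa=(1-e^{-2\epsilon})/(2\epsilon)$, so that $\kappa>1-\epsilon$. A concave function lies above its chords, and hence
$$1-e^{-\lambda x}\ge\kappa\lambda x\qquad\text{for }0\le x\le\gamma. \tag{2}$$

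**THEOREM 1.** *If the menus are i.i.d. subsets of $[0,\gamma]^N$ and $\lambda\gamma\le2\epsilon$, then*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \kappa\,c_{\mathrm{OPT}}-\frac{\ln N}{\lambda}\ \ge\ (1-\epsilon)\,c_{\mathrm{OPT}}-\frac{\ln N}{\lambda}.$$

The proof rests on a deterministic statement about a state that never moves.

**LEMMA 2.** *Let $\lambda\gamma\le2\epsilon$. For every state $c$ and every list of menus $V_1,\dots,V_m\subseteq[0,\gamma]^N$, we have $\sum_j r(c,V_j)\ge\kappa\lambda\,\mathrm{OPT}$.*

We first deduce the theorem.

**PROOF OF THEOREM 1.** Take expectations in Lemma 2. The menus are identically distributed, so $\mathbb E[r(c,V_j)]\ge\kappa\lambda c_{\mathrm{OPT}}/m$ for every fixed $c$. Let $r_j$ be the fraction of the potential actually removed at step $j$. Since $V_j$ is independent of the state it meets, $\mathbb E[r_j]\ge\kappa\lambda c_{\mathrm{OPT}}/m$. On every input,
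$$e^{-\lambda\,\mathrm{ALG}}\ \le\ \Phi(\text{final state})\ =\ N\prod_j(1-r_j)\ \le\ Ne^{-\sum_j r_j}. \tag{3}$$
Thus $\lambda\,\mathrm{ALG}\ge\sum_j r_j-\ln N$, and taking expectations gives the theorem. ∎

**PROOF OF LEMMA 2.** Let $v^j\in V_j$ be the optimal choices. The weights $p_i$ do not depend on $j$, so (1) and (2) give
$$\sum_j r(c,V_j)\ \ge\ \kappa\lambda\sum_i p_i\sum_j v^j_i\ \ge\ \kappa\lambda\min_i\sum_j v^j_i\ =\ \kappa\lambda\,\mathrm{OPT}.\qquad ∎$$

### 2.2 The Competitive Ratio

In [5] the rate is written as $\lambda=a\ln n/c_{\mathrm{OPT}}$, where we use $a$ for their parameter $\alpha$. Their intermediate condition (1), with their $\beta=1/\epsilon$, implies our assumption. Theorem 1 then gives the ratio $1-\epsilon-1/a$. Their final choice of $a$ amounts to $\lambda=1/n$. Part (a) below uses exactly this choice and their stated hypothesis.

**COROLLARY 3.** *Consider the Max-Min problem with i.i.d. requests and bids at most $b_{\max}$.*

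*(a) If $\min_iT_i\ge b_{\max}/(2\epsilon n)$ and $\lambda=1/n$, then*
$$\mathbb E[\mathrm{ALG}]\ge(1-\epsilon)c_{\mathrm{OPT}}-n\ln n.$$
*The additive term can be dropped if $c_{\mathrm{OPT}}\ge n\ln n/(\kappa-1+\epsilon)$.*

*(b) If $c_{\mathrm{OPT}}\ge2\gamma\ln n/\epsilon^2$ and $\lambda=\epsilon/\gamma$, then $\mathbb E[\mathrm{ALG}]\ge(1-\epsilon)c_{\mathrm{OPT}}$.*

*Both parts hold for the budgeted objective, with $\ln(n+1)$ in place of $\ln n$.*

**PROOF.** For (a), take $\gamma=b_{\max}/\min_iT_i\le2\epsilon n$ in Theorem 1. For (b), apply the theorem with $\epsilon/2$ in place of $\epsilon$, and note that $\ln n/\lambda\le\epsilon c_{\mathrm{OPT}}/2$.

The budgeted objective is $\min(K,\min_i c_i)$, where $K=\min_iB_i/T_i$. Append a coordinate equal to $\min(K/m,\gamma)$ to every vector of every menu. This does not change the algorithm's choices. The new coordinate ends at $\min(K,m\gamma)$, and no coverage exceeds $m\gamma$. Hence the minimum of the $n+1$ coordinates is the budgeted objective, and Theorem 1 applies with $N=n+1$. ∎

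The algorithm in (b) needs to know neither $m$ nor $c_{\mathrm{OPT}}$.

**Remark (high probability).** The lower bound on $\mathbb E[r_j]$ holds conditionally on the past. The equality in (3) therefore gives $\mathbb E[e^{-\lambda\mathrm{ALG}}]\le Ne^{-\kappa\lambda c_{\mathrm{OPT}}}$. By Markov's inequality, $\mathrm{ALG}\ge\kappa c_{\mathrm{OPT}}-\ln(N/\delta)/\lambda$ with probability at least $1-\delta$.

Theorem 1 of [5] is printed as part (a) with no additive term and no lower bound on the optimum. That reading is false.

**PROPOSITION 4.** *For every $\epsilon$, there is an i.i.d. Max-Min instance with $\min_iT_i\ge b_{\max}/(2\epsilon n)$ on which no online algorithm has a ratio above $6/7$.*

**PROOF.** Take $n=m=2$ and equal targets $T\ge1/\epsilon$. Draw the bid vectors uniformly from $(1,0)$, $(0,1)$ and $(1,1)$. The objective is $1/T$ if both providers earn revenue, and $0$ otherwise.

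In hindsight both can earn revenue, unless the requests are both $(1,0)$ or both $(0,1)$. So $c_{\mathrm{OPT}}=7/(9T)$. Online, some provider has nothing after the first request, and she bids zero on the second with probability $1/3$. So $\mathbb E[\mathrm{ALG}]\le2/(3T)$. ∎

The discrepancy arises in the last step of the proof in [5], which bounds one provider's potential from below by $\lambda^{-1}e^{-\lambda(1-\epsilon)c_{\mathrm{OPT}}}$. The factor $\lambda^{-1}=n$ should not be there, and it is what cancels the initial potential $n$.

### 2.3 Random Arrival Order

Lemma 2 holds for any list of menus, including the list of those still to arrive. Combined with a standard sampling estimate, this extends the guarantee to random order without changing the algorithm. The proof is in the appendix.

**THEOREM 5.** *Suppose a fixed list of menus in $[0,\gamma]^N$ arrives in uniformly random order, and $\lambda\gamma\le2\epsilon$. Then*
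$$\mathbb E[\mathrm{ALG}]\ge\kappa\Bigl(\mathrm{OPT}-\sqrt{8\gamma\,\mathrm{OPT}\ln N}\Bigr)-\frac{\ln N}{\lambda}.$$
*In particular, $\lambda=\epsilon/\gamma$ gives the ratio $1-\epsilon$ whenever $\mathrm{OPT}\ge50\gamma\ln N/\epsilon^2$.*

## 3. THE MAX-SUM AND HYBRID PROBLEMS

For these objectives, [5] switches to the dual-training method of Devanur and Hayes [3]. We show that the greedy rule handles them as well. Max-Sum is the case $\alpha=0$, so we consider only Hybrid. As in the analysis of [5], bids lie in $[0,1]$ and $m$ is known.

Put $L=1+\alpha$ and $A=\alpha\sum_iT_i$. Checking the ranges $R_i\le T_i$, $T_i\le R_i\le B_i$ and $R_i\ge B_i$ gives
$$H+A=\sum_i\min\{LR_i,\ R_i+\alpha T_i,\ B_i+\alpha T_i\}=\min_{\sigma\in\{1,2,3\}^n}\Bigl(a_\sigma+\sum_i\ell_{\sigma i}R_i\Bigr). \tag{4}$$
Here $\sigma$ selects one of the three terms for each provider, so $a_\sigma\ge0$ and $0\le\ell_{\sigma i}\le L$.

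This is a max-min objective with $N=3^n$ coordinates. Assigning request $j$ to provider $i$ adds $a_\sigma/m+\ell_{\sigma i}b_{ij}$ to coordinate $\sigma$. We run the algorithm of Section 2 on these menus.

The large dimension costs nothing computationally. After $j$ requests the potential factors as $\prod_i\psi_i(R_i,j)$, where
$$\psi_i(x,j)=e^{-\lambda Lx}+e^{-\lambda(x+\alpha T_ij/m)}+e^{-\lambda(B_i+\alpha T_i)j/m}.$$
So request $j$ goes to the provider minimizing $\psi_i(R_i+b_{ij},j)/\psi_i(R_i,j)$, where $R_i$ is her revenue so far. We take
$$\lambda=\min\bigl\{\epsilon/L,\ \sqrt{n/(LA)}\bigr\},$$
read as $\epsilon/L$ when $A=0$.

### 3.1 Analysis of the Hybrid Algorithm

**Assumption.** Let $h$ be the expected optimal value of $H$, and let $M=\mathbb E[\sum_j\max_i b_{ij}]>0$. We assume that $h\ge L\sqrt{nM}/\epsilon$.

**THEOREM 6.** *For i.i.d. requests with bids in $[0,1]$, known $m$, and $h\ge L\sqrt{nM}/\epsilon$, the algorithm above satisfies $\mathbb E[H]\ge(1-4\epsilon)h$.*

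**PROOF.** We first deal with large menu entries. By monotonicity, (2) gives $1-e^{-\lambda x}\ge\kappa\lambda\min(x,\gamma)$ for all $x\ge0$. So Lemma 2 and Theorem 1 hold for arbitrary nonnegative menus, provided $\mathrm{OPT}$ is computed with every entry clipped at $\gamma$.

Take $\gamma=2L$. Clipping affects only coordinates with $a_\sigma/m>L$. These still end at $Lm$ or more, whereas $H+A\le L\sum_iR_i\le Lm$. Clipping therefore leaves the value (4) of every allocation unchanged.

Theorem 1, with $\lambda L$ in place of $\epsilon$, now gives
$$h-\mathbb E[H]\ \le\ \lambda L(h+A)+\frac{n\ln3}{\lambda}\ \le\ \epsilon h+\sqrt{nLA}+(\ln3)\max\Bigl\{\frac{nL}{\epsilon},\sqrt{nLA}\Bigr\}.$$
We have $0<h\le M$, and (4) gives $A\le h+A\le LM$. The assumption then yields
$$\sqrt{nLA}\le L\sqrt{nM}\le\epsilon h,\qquad \frac{nL}{\epsilon}\le\frac{\epsilon h^2}{LM}\le\epsilon h.$$
The total loss is at most $(2+\ln3)\epsilon h<4\epsilon h$. ∎

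The hypothesis of [5, Theorem 5] has $\sqrt{\ln(n/\epsilon^3)/(3\epsilon)}$ where ours has $1/\epsilon$. The next proposition shows that this weaker hypothesis is insufficient. It is a square-root lower bound of a familiar kind (compare [4, 10]), and is proved in the appendix.

**PROPOSITION 7.** *For all large even $m$, there is an i.i.d. instance with two providers, bids in $\{0,1\}$ and $T_i=B_i=m/2$, on which every online algorithm has ratio at most $1-\Omega(1/\sqrt m)$, for both Max-Min and Max-Sum. In this instance $\gamma=2/m$, $c_{\mathrm{OPT}}=1-o(1)$, $M=m$ and, for $\alpha=0$, $h\ge m/2$.*

With $\alpha=0$, this instance meets the hypothesis of [5, Theorem 5] for $\epsilon=8\ln m/m$. Thus no algorithm attains the ratio $1-O(\epsilon)$ under that hypothesis alone. The instance also shows that the powers of $\epsilon$ in Corollary 3(b) and Theorem 6 cannot be improved.

## 4. CONCLUSIONS

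The max-min guarantee follows from summing the algorithm's relative rewards in two ways. At a frozen state, the sum is at least $\kappa\lambda\,\mathrm{OPT}$. Along the actual run, it is at most $\lambda\,\mathrm{ALG}+\ln N$. The i.i.d. assumption is used only to pass from the first sum to the second. Because the dimension enters only through its logarithm, budgets and penalties can be handled by adding coordinates.

## APPENDIX

**Proof of Theorem 5.** Following [1], we view the set $U_k$ of the last $k$ requests as a sample without replacement. Given the first $m-k$ requests, the state and $U_k$ are fixed, and the next request is uniform in $U_k$. Lemma 2, applied to $U_k$, gives $\mathbb E[r_{m-k+1}]\ge\kappa\lambda\,\mathbb E[\mathrm{OPT}(U_k)]/k$. By (3),
$$\mathbb E[\mathrm{ALG}]\ge\kappa\sum_{k=1}^m\frac{\mathbb E[\mathrm{OPT}(U_k)]}{k}-\frac{\ln N}{\lambda}. \tag{5}$$

Fix optimal choices $v^j$ for the whole list. Put $\mu=\mathrm{OPT}/m$ and $S_i=\sum_{j\in U_k}v_i^j$, so that $\mathrm{OPT}(U_k)\ge\min_iS_i$.

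Maclaurin's inequality [8] states that, for $m$ nonnegative numbers, the average product over all $k$-subsets is at most the $k$th power of their mean. Also, $e^{-\theta x}\le1-\theta(1-\theta\gamma/2)x$ for $x\in[0,\gamma]$ and $\theta>0$. Hence, for $0<\theta\le2/\gamma$,
$$\mathbb E[e^{-\theta S_i}]\le\Bigl(\frac1m\sum_je^{-\theta v_i^j}\Bigr)^k\le e^{-\theta(1-\theta\gamma/2)k\mu}.$$
Summing over $i$ and applying Jensen's inequality gives
$$\mathbb E[\min_iS_i]\ge k\mu-\frac{\theta\gamma k\mu}{2}-\frac{\ln N}{\theta}.$$
This also holds for $\theta>2/\gamma$, since the right side is then nonpositive. Optimizing over $\theta$ gives $\mathbb E[\mathrm{OPT}(U_k)]\ge k\mu-\sqrt{2\gamma k\mu\ln N}$. Substituting in (5) and using $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ proves the first claim.

For the second claim, apply the first with $\epsilon/2$ in place of $\epsilon$. The relative loss is at most $(1/2+2/5+1/50)\epsilon<\epsilon$. ∎

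**Proof of Proposition 7.** A request is *shared*, with bids $(1,1)$, with probability $1/\sqrt m$. Otherwise it is *private*, with bids $(1,0)$ or $(0,1)$ equally likely. Every request can earn one unit, so $M=m$ and $h\ge m/2$. With probability tending to 1, each provider has $(1/2-o(1))m$ private requests, so $c_{\mathrm{OPT}}=1-o(1)$.

In each half of the input, the number of shared requests has mean $\sqrt m/2$ and variance at most $\sqrt m/2$. Each provider's number of private requests has mean $m/4-\sqrt m/4$ and variance at most $m/8$. By Chebyshev's inequality, for large $m$ the following both hold in the first half with probability at least $1/2$:

- there are at least $\sqrt m/4$ shared requests;
- each provider has at least $m/4-2\sqrt m$ private requests.

Condition on such a first half and on the algorithm's decisions in it. Some provider, say provider 1, has received at least $\sqrt m/8$ shared requests. The second half is independent of the first. By the central limit theorem, it brings her at least $m/4+2\sqrt m$ private requests with probability bounded below by a positive absolute constant.

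In that event she has $X\ge m/2$ private requests in total, which alone fill her budget. In hindsight, provider 2 can earn $m-X\le m/2$ from all the other requests. The algorithm gives provider 2 at most $m-X-\sqrt m/8$. It therefore loses at least $\sqrt m/8$ in both minimum revenue and total budgeted revenue.

The loss is nonnegative on every other input, so its expectation is $\Omega(\sqrt m)$. Both optima, measured in revenue, are at most $m$, and the bound on the ratio follows. ∎
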